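\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\diag}{diag}

\title{Every Matrix Is a Fast Transform on Quasi-Polynomially Large Data Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast Johnson-Lindenstrauss embeddings rely on matrices with a special structure. Bamberger and Krahmer combined such a structure with fast matrix multiplication to embed many points at once. They expected that the structured step cannot be left out.

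We show that for large enough data sets no structure is needed. An arbitrary real or complex $N\times N$ matrix can be applied exactly to $\exp((\log N)^{2+o(1)})$ or more vectors with $N(\log N)^{1+o(1)}$ arithmetic operations per vector, which is nearly the cost of the classical fast Fourier transform. For an $m\times N$ matrix with $m\le N^{1-\delta}$ and fixed $\delta>0$, the cost per vector drops to $N(\log m)^{1/2+o(1)}$. On such batches, a matrix of independent random signs is therefore asymptotically faster than the bound of Bamberger and Krahmer for their embedding. The results count operations in straight-line programs with arbitrary constants.
\end{abstract}

\section{Introduction}

\subsection{Simultaneous Embeddings and Applications}

A Johnson-Lindenstrauss embedding maps $p$ points of $\R^N$ to dimension $m=\mathcal O(\epsilon^{-2}\log p)$ and changes their norms by a factor of at most $1\pm\epsilon$ \cite{jl}. One of the simplest examples is a normalized matrix of independent signs \cite{achlioptas}. Multiplying a vector by it in the obvious way takes $\Theta(mN)$ operations, and much work has gone into replacing it by matrices built from fast transforms.

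Often many points are embedded with the same matrix, so that the task is a matrix product. Bamberger and Krahmer \cite{bk} made use of this. They first reduce the dimension by a subsampled randomized Hadamard transform and then apply a smaller sign matrix by fast rectangular matrix multiplication. For $m\le N^{1-\delta}$ and at least $N^{d(\delta)}$ points, they need $\mathcal O_\delta(N\log m)$ operations per point.

In \cite[Section~7]{bk} they ask whether the Hadamard step could be dropped in favor of multiplying directly by the full sign matrix. They suggest that it cannot, because the known algorithms lose a power of the dimension and the target is already close to the size of the input.

This question is really about all matrices: what does one product of a given matrix with a vector cost, on average over a large batch? The answer matters whenever the matrix cannot be chosen freely, as for projections onto principal components or other maps learned from the data. By transposition, it also governs the exact computation of Gram matrices and of the products with a long inner dimension that are usually approximated by sketching.

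\subsection{Contributions of this Work}

We prove that for $2\le m\le N$ and $p\ge\exp((\log m)^{2+o(1)})$, the product of an $m\times N$ matrix and an $N\times p$ matrix can be computed exactly with
\[
 pN\,\frac{(\log m)^{1+o(1)}}{\sqrt{\min\{\log m,\ \log(2N/m)\}}}
\]
arithmetic operations. For square matrices this is $N(\log N)^{1+o(1)}$ per vector. The bounds on rectangular matrix multiplication in the literature, including those derived in 2026 from the exponent $9/4$, give $N^{1+o(1)}$ per vector for superpolynomial batches.

As soon as $\log(N/m)\ge(\log m)^\gamma$ for a fixed $\gamma>0$, the cost per vector is $o(N\log m)$. This answers the question from \cite{bk} for batches of quasi-polynomial size: the Hadamard step is unnecessary. For fixed accuracy and failure probability, the whole data set has size exponential in $m$ and is such a batch. The polynomial batch sizes allowed in \cite{bk} are not covered.

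\subsection{Outline}

Section~\ref{sec:background} fixes the model and describes earlier work and the origin of the ideas we use. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:sums} develops fast algorithms for Kronecker sums and products, and Section~\ref{sec:complexity} reduces an arbitrary matrix to these. The corollaries are derived in Section~\ref{sec:cor}. Section~\ref{sec:discussion} discusses limitations.

\section{Background and Previous Work}\label{sec:background}

\subsection{Notation and Basic Terms}

Logarithms are to base $2$. An algorithm is a straight-line program of additions, subtractions and multiplications with arbitrary complex constants. Reordering entries is free. On real inputs, such a program can be simulated over $\R$ at the expense of a constant factor.

We write $[B,C]=BC-CB$, and $\diag(f)$ for multiplication by a function $f$. If $B$ acts on $\C^r$, then $B^{(t)}$ denotes its action on the $t$-th factor of $(\C^r)^{\otimes T}$, and $\sum_tB^{(t)}$ is called a Kronecker sum. A permutation of a finite set is identified with the matrix by which it acts on functions on that set.

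A random matrix $A\in\R^{m\times N}$ is a $(p,\epsilon,\eta)$-JLE if for each set $E\subseteq\R^N$ of $p$ points, with probability at least $1-\eta$, all $x\in E$ satisfy $|\|Ax\|_2^2-\|x\|_2^2|\le\epsilon\|x\|_2^2$. For a JLE into $\ell_1$ the requirement is $|\|Ax\|_1-\|x\|_2|\le\epsilon\|x\|_2$.

\subsection{Fast Johnson-Lindenstrauss Embeddings}

The embeddings of Ailon and Chazelle \cite{ac} and of Ailon and Liberty \cite{al} have optimal dimension and take $\mathcal O(N\log N)$ operations per point for $m$ up to roughly $N^{1/3}$ and $N^{1/2-\delta}$, respectively. Krahmer and Ward \cite{kw} allow any number of points at the price of logarithmic factors in $m$. More recent constructions use Kac's walk and related processes \cite{jain,chiclana}. These methods work for a single vector, but each applies only to its own family of matrices.

\subsection{Rectangular Matrix Multiplication}

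Let $f(s)$ be the exponent of multiplying an $N\times N$ matrix by an $N\times N^s$ matrix. Lotti and Romani \cite{lr} proved that $f(s)-s\to1$, and this is the result used in \cite{bk}. Following OpenAI's proof that $f(1)\le9/4$ \cite{openai}, Uzna\'nski \cite{uznanski} obtained $f(s)\le s+1+\frac1{4s}$ for $s\ge1$; see also \cite{abz}, and \cite{pass} for a constructive proof of the bound $9/4$. These statements leave factors $N^{o(1)}$ unspecified. Coppersmith's algorithm \cite{coppersmith} has polylogarithmic overhead, but only for $m\le N^{0.172}$. The recent work \cite{thin} concerns the bilinear complexity of thin products, whereas we count all operations.

Two of our steps adapt ideas from \cite{openai}. Lemma~\ref{lem:split} is a variant of its decomposition of polynomial multiplication into sectors. Lemma~\ref{lem:sep} is a variant of its separation of a shared tensor leg by squared distances; we avoid its degeneration by using a code, in the spirit of the Ruzsa--Szemer\'edi graphs of \cite{fischer}.

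\subsection{Kronecker Products}

Yates's algorithm applies a Kronecker product of $T$ matrices of size $2\times2$ with $\mathcal O(T)$ operations per entry. OpenAI's work on the Fourier transform \cite{dft} obtained a small power saving for such products by using set intersections in two different characteristics. We use the same resource through a commutator identity. The underlying matrices go back to Frankl and Wilson \cite{fw}; their low rank over different fields is also the basis of \cite{alon,ls}. We prove everything we need about them.

\section{Main Result}\label{sec:main}

For $m\ge2$ and a sufficiently large absolute constant $C$, put
\[
 \vartheta(m)=\exp\big(C\sqrt{\ell}\,(\log\ell)^2\big),\qquad \ell=2+\log\log m,\qquad
 p_0(m)=\exp\big(\vartheta(m)(\log m)^2\big).
\]
Note that $\vartheta(m)=(\log m)^{o(1)}$ as $m\to\infty$.

\begin{thm}\label{thm:main}
Let $2\le m\le N$, $p\ge p_0(m)$ and $\Delta=\min\{\log m,\log(2N/m)\}$. There is an algorithm that takes $A\in\C^{m\times N}$ and $X\in\C^{N\times p}$ as inputs and computes $AX$ with at most
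\[
 pN\,\vartheta(m)\,\frac{\log m}{\sqrt\Delta}
\]
operations.
\end{thm}

The count includes all preprocessing of $A$. The first consequence concerns the classical dense embeddings.

\begin{cor}\label{cor:jl}
Let $\epsilon\in(0,1)$, $\eta\in(0,\frac12)$ and $m=\lceil c\,\epsilon^{-2}\log(p/\eta)\rceil\le N$ for a suitable absolute constant $c$. Let $A\in\R^{m\times N}$ be the normalized matrix of independent signs, which is a $(p,\epsilon,\eta)$-JLE, or the normalized Gaussian matrix, which is a $(p,\epsilon,\eta)$-JLE into $\ell_1$. Then $A$ can be applied to any $p'\ge p_0(m)$ points with
\begin{itemize}
\item $p'N(\log m)^{1+o(1)}$ operations in general,
\item $o(p'N\log m)$ operations if $\log(N/m)\ge(\log m)^\gamma$ for a fixed $\gamma>0$,
\item $p'N(\log m)^{1/2+o(1)}$ operations if $m\le N^{1-\delta}$ for a fixed $\delta>0$,
\end{itemize}
as $m\to\infty$. One may take $p'=p$ if $p$ exceeds an absolute constant and $\epsilon^{-2}\log(1/\eta)\le\exp((\log p)^{1/3})$.
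\end{cor}

The second consequence concerns products with a long inner dimension.

\begin{cor}\label{cor:gram}
If $p\ge p_0(N)$, then $YX^\top$ can be computed for $X,Y\in\C^{N\times p}$ with $pN(\log N)^{1+o(1)}$ operations. In particular, this many operations suffice for the exact covariance matrix of $p$ points in $\R^N$.
\end{cor}

We describe the proof for $m=N$. Take $T\approx(\log N)^2$ and consider pointwise multiplication on a $T$-dimensional grid by a function of degree at most one in each variable. After changes of basis on both sides, this operator is block triangular. Its middle layer is block diagonal and makes up about a $1/\sqrt T$ fraction of the space. Each diagonal block can be made to multiply many vectors by $A$.

The fraction $1/\sqrt T$ accounts for the factor $\log N$ in the theorem. The changes of basis are Kronecker products, and applying them factor by factor would cost at least another factor $T$. The next section reduces this factor to $T^{o(1)}$.

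\section{Fast Kronecker Sums}\label{sec:sums}

Fix an integer $S\ge4$, which bounds the number of tensor factors. The letter $\Lambda$ stands for a quantity of the form
\[
 \exp\big(\mathcal O(\sqrt{\log S}\,(\log\log S)^2)\big)
\]
with an absolute constant that may change from line to line. We say that a $v\times v$ matrix \emph{has cost $c$} if, for every $p\ge\exp(S\Lambda)$, it can be applied to $p$ vectors with at most $cpv$ operations. It suffices to achieve this for one batch size below the threshold, since larger batches can be split and padded at the expense of a factor $2$. Diagonal matrices have cost $1$. Costs add under products, and a direct sum of matrices of cost $c$ has cost $c$.

\subsection{Two Matrices of Low Rank}

\begin{definition}
A \emph{complementary pair of rank $d$} on a finite set $I$ consists of symmetric matrices $\Phi\in\F_2^{I\times I}$ and $\Psi\in\C^{I\times I}$ of rank at most $d$, with ones on the diagonal, such that for all $i\ne j$ we have $\Phi_{ij}=0$ or $\Psi_{ij}=0$.
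\end{definition}

Restrictions and Kronecker products of complementary pairs are complementary pairs.

\begin{lem}\label{lem:pair}
There is a complementary pair of rank $\lfloor(h+1)^{2\sqrt h}\rfloor$ on $\{0,1\}^h$.
\end{lem}

\begin{proof}
Choose an integer $a$ with $\sqrt h\le2^a<2\sqrt h$, and let $\rho(x,y)$ be the Hamming distance. Put
\[
 \Phi_{xy}=\prod_{j=0}^{a-1}\Big(1+\binom{\rho(x,y)}{2^j}\Big)\bmod2,\qquad
 \Psi_{xy}=\prod_{1\le j\le h/2^a}\Big(1-\frac{\rho(x,y)}{j2^a}\Big).
\]
By Lucas's theorem, $\Phi_{xy}=1$ exactly when $2^a$ divides $\rho(x,y)$. In that case $x=y$ or $\Psi_{xy}=0$. Over $\F_2$, the binomial coefficient is the elementary symmetric polynomial of degree $2^j$ in $x+y$. Over $\C$, the distance is affine in $x$. Hence each column of either matrix is a polynomial in $x$ of degree at most $2\sqrt h$. Counting multilinear monomials gives the rank bound.
\end{proof}

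\subsection{Products of Families}

We will handle all linear combinations of a family of matrices at once. For the moment, the coefficients may pick up signs that depend on the position in the batch.

\begin{definition}
A \emph{sign system} is a finite set $\Omega$ with functions $\varepsilon_i:\Omega\to\{\pm1\}$, $i\in I$. A family $(B_i)_{i\in I}$ of $v\times v$ matrices is \emph{$c$-fast} for this system if for all complex coefficients $(\mu_i)$, the matrix
$\sum_i\mu_i\diag(\varepsilon_i)\otimes B_i$
can be applied to a single vector with at most $c|\Omega|v$ operations.
\end{definition}

A family that is $c$-fast for $(\Omega,\varepsilon_i)$ is also $c$-fast for every product system $(\Omega\times\Omega',\varepsilon_i\varepsilon_i')$. Indeed, at each point of $\Omega'$ the new signs can be moved into the coefficients. It follows that the termwise sum of two $c$-fast families is $(2c+1)$-fast for the product of their systems. Termwise products are the key step.

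\begin{lem}\label{lem:product}
Let $(\Phi,\Psi)$ be a complementary pair of rank $d$ on $I$. Let $(B_i)$ and $(C_i)$ be $c$-fast for sign systems $\Omega$ and $\Omega'$, where $c\ge1$, and suppose that $B_i$ commutes with $C_j$ whenever $\Phi_{ij}=0$. Then $(B_iC_i)$ is $\mathcal O(d^3c)$-fast for a sign system on $\Omega\times\Omega'\times\F_2^d$ that depends only on the two given systems and on $\Phi$.
\end{lem}

\begin{proof}
Write $\Psi_{ij}=\sum_{\nu=1}^dx_{i\nu}y_{j\nu}$. If matrices $F_i$ and $G_j$ commute whenever $\Phi_{ij}=0$, then
\begin{equation}\label{eq:bracket}
 \sum_{\nu=1}^d\Big[\sum_i\mu_ix_{i\nu}F_i,\ \sum_jy_{j\nu}G_j\Big]
 =\sum_{i,j}\mu_i\Psi_{ij}[F_i,G_j]=\sum_i\mu_i[F_i,G_i].
\end{equation}
So if all linear combinations of the $F_i$ and all those of the $G_i$ take $c'\ge1$ operations per entry, then those of the $[F_i,G_i]$ take $\mathcal O(dc')$.

Next write $\Phi_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\F_2^d$. On functions on $\F_2^d$, let $Z_i$ be multiplication by $(-1)^{\langle u_i,\cdot\rangle}$ and let $X_j$ be translation by $v_j$. Then $X_j^2=I$ and $Z_iX_j=(-1)^{\Phi_{ij}}X_jZ_i$. Put
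\[
 \hat B_i=\diag(\varepsilon_i)\otimes I\otimes B_i,\qquad \hat C_i=I\otimes\diag(\varepsilon_i')\otimes C_i,
\]
and let $Z_i,X_i$ act on an additional tensor factor. Since $\Phi_{ii}=1$,
\[
 [Z_i\hat B_i,X_i\hat C_i]=Z_iX_i(\hat B_i\hat C_i+\hat C_i\hat B_i),\qquad [Z_iX_i,X_i]=2Z_i.
\]
Therefore
\begin{equation}\label{eq:product}
 Z_i\hat B_i\hat C_i=\tfrac14\big[[Z_i\hat B_i,X_i\hat C_i],X_i\big]+\tfrac12[Z_i\hat B_i,\hat C_i].
\end{equation}

Linear combinations within each of the four families $(Z_i\hat B_i)$, $(\hat C_i)$, $(X_i\hat C_i)$ and $(X_i)$ take $\mathcal O(c+d)$ operations per entry. This is because the $Z_i$ only contribute signs, and the Walsh--Hadamard transform on $\F_2^d$ turns all $X_i$ into signs. In each of the three commutators in \eqref{eq:product}, the left argument with index $i$ commutes with the right argument with index $j$ when $\Phi_{ij}=0$. Hence \eqref{eq:bracket} applies, and linear combinations of the left sides of \eqref{eq:product} take $\mathcal O(d^2(c+d))$ operations per entry. This is the claim for the signs $\varepsilon_i\varepsilon_i'(-1)^{\langle u_i,\cdot\rangle}$.
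\end{proof}

\subsection{Sums of Translations}

Let $h$ be the smallest power of two with $2^h\ge S$, so that $2^{h/2}<S$. Let $(\Phi,\Psi)$ be the pair from Lemma~\ref{lem:pair} and $d=\lfloor(h+1)^{2\sqrt h}\rfloor$. Then $d^{\mathcal O(\log h)}\le\Lambda$.

\begin{prop}\label{prop:shift}
Let $w_i$, $i\in\{0,1\}^h$, be elements of a finite $\F_2$-vector space $\mathcal V$. The family of translations of $\mathcal V$ by the $w_i$ is $\Lambda$-fast for a sign system of size at most $\exp(S\Lambda)$.
\end{prop}

\begin{proof}
For a power of two $e\le h$, split each index as $i=(l,g)$ with $l\in\{0,1\}^e$. Say that a family of translations has \emph{type $(e,k)$} if $w_{(l,g)}=L_lf_g$ for vectors $f_g\in\F_2^k$ and linear maps $L_l:\F_2^k\to\mathcal V$. Every family has type $(h,1)$. We show by induction on $e$ that families of type $(e,k)$ are $c(e,k)$-fast for a sign system $\Omega_e$ depending only on $h$ and $e$.

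For $e=1$, all $w_i$ lie in a subspace of dimension at most $2k$. Walsh--Hadamard transforms on its cosets diagonalize the family. So $c(1,k)=\mathcal O(k)$, with $\Omega_1$ a single point.

For $e>1$, write $l=(a,b)$ with $a,b\in\{0,1\}^{e/2}$. Pad shorter strings with zeros to length $h$, and write $\Phi_{xy}=\langle u_x,v_y\rangle$ with $u_x,v_y\in\F_2^d$. Let $\mathcal T$ be the space of tuples $t=(t_a)_{a\in\{0,1\}^{e/2}}$ of matrices $t_a\in\F_2^{d\times d}$. For $i=(a,b,g)$, let $\tau_i\in\mathcal T$ have the component $v_bv_g^\top$ at position $a$ and zeros elsewhere. Define a linear map $s_i:\mathcal T\to\mathcal V$ by
\[
 s_i(t)=\sum_{a'}\langle u_{a'},v_a\rangle\,(u_b^\top t_{a'}u_g)\,L_{(a',b)}f_g,
\]
and consider the involutions of $\mathcal V\times\mathcal T$ given by
\[
 \alpha_i(y,t)=(y+s_i(t),t),\qquad \beta_i(y,t)=(y,t+\tau_i).
\]

For fixed $t$ and $b$, the vector $s_i(t)$ is a linear function of $v_a\otimes u_g\otimes f_g$. Thus on each slice $\mathcal V\times\{t\}$, the $\alpha_i$ form a family of type $(e/2,d^2k)$ with leading index $b$. The inductive sign system is the same on all slices, so $(\alpha_i)$ is $c(e/2,d^2k)$-fast. The $\beta_i$ have type $(e/2,d^2)$ with leading index $a$, and hence also type $(e/2,d^2k)$.

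The $\alpha_i$ commute with each other, and so do the $\beta_i$. For $j=(a',b',g')$, the permutation $(\alpha_i\beta_j)^2$ fixes $t$ and translates $y$ by
\[
 s_i(\tau_j)=\Phi_{a'a}\Phi_{bb'}\Phi_{gg'}\,L_{(a',b)}f_g.
\]
So $(\alpha_i\beta_i)^2$ is translation by $w_i$. Moreover, if the $(i,j)$ entry of the symmetric matrix $\Phi^{\otimes3}$ vanishes, then $\alpha_i$ and $\beta_i$ both commute with $\alpha_j$ and $\beta_j$.

Apply Lemma~\ref{lem:product} with the pair $(\Phi^{\otimes3},\Psi^{\otimes3})$ of rank $d^3$, first to obtain $(\alpha_i\beta_i)$ and then to obtain $((\alpha_i\beta_i)^2)$. The latter family acts trivially on $\mathcal T$, which we absorb into the sign system. This gives
\[
 c(e,k)\le\mathcal O(d^{18})\,c(e/2,d^2k),\qquad
 \log|\Omega_e|\le4\log|\Omega_{e/2}|+3d^3+2^{e/2}d^2.
\]
After $\log h$ steps, $c(h,1)\le d^{\mathcal O(\log h)}\le\Lambda$ and $\log|\Omega_h|=\mathcal O(h^22^{h/2}d^3)\le S\Lambda$.
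\end{proof}

\subsection{From Kronecker Sums to Kronecker Products}

Let $r$ be a power of two with $2\le r\le S$, and let $R$ be the set of $r$-th roots of unity. For a nonempty proper subset $P\subset R$, define a matrix $\Gamma_P$ on $\C^R$ as follows. Given $x$, interpolate $x|_P$ by a polynomial of degree less than $|P|$. Then $\Gamma_Px$ equals this polynomial on $R\setminus P$ and vanishes on $P$. In particular $\Gamma_P^2=0$.

The \emph{$w$-th layer} of $R^T$ with respect to $P$ consists of the points with exactly $w$ coordinates outside $P$. Let $\Pi^P_w$ be the coordinate projection onto it.

\begin{prop}\label{prop:layer}
For $1\le T\le S$ and every $w$, the matrices $(I\pm\Gamma_P)^{\otimes T}\Pi^P_w$ and $\Pi^P_w(I\pm\Gamma_P)^{\otimes T}$ have cost $\Lambda$.
\end{prop}

\begin{proof}
\emph{Step 1: the Kronecker sum $D=\sum_t\Gamma_P^{(t)}$ has cost $\Lambda$.}
Put $\pi(z)=\prod_{z'\in P}(z-z')$. The entry of $\Gamma_P$ at $z\notin P$, $z'\in P$ is
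\[
 \frac{\pi(z)}{z}\cdot\frac1{1-z'/z}\cdot\frac1{\pi'(z')}.
\]
Thus $\Gamma_P$ is a circulant multiplied on both sides by diagonal matrices. Identify $R$ with $\F_2^{\log r}$ through the binary digits of the exponent, and diagonalize the circulant by the radix-two fast Fourier transform. The bit reversal can be absorbed into the diagonal factor. This writes $\Gamma_P$ as a product of $\mathcal O(\log r)$ matrices of the form $M+M'X$, where $M,M'$ are diagonal and $X$ flips one binary digit.

Regard $\{1,\dots,T\}$ as a subset of $\{0,1\}^h$. The families $(M^{(t)})_t$ and $(M'^{(t)})_t$ are $1$-fast, since their linear combinations are diagonal. The family $(X^{(t)})_t$ is $\Lambda$-fast by Proposition~\ref{prop:shift}. Operators on different tensor factors commute, so Lemma~\ref{lem:product} applies to all these families and their products.

We first form the families $((M+M'X)^{(t)})_t$ and then multiply them along a balanced binary tree. The tree has depth $\mathcal O(\log h)$ and $\mathcal O(h)$ leaves. Hence $(\Gamma_P^{(t)})_t$ is $\Lambda$-fast for a sign system of size at most $\exp(S\Lambda)$.

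It remains to remove the signs. Given $\varepsilon_t=\pm1$, conjugate by the tensor product of the diagonal matrices that equal $1$ on $P$ and $\varepsilon_t$ outside $P$. This turns $\sum_t\varepsilon_t\Gamma_P^{(t)}$ into $D$. Doing so at each point of the sign system completes the step.

\emph{Step 2: $(I-D)^{-1}$ has cost $\Lambda$.}
The matrix $D$ maps layer $w$ to layer $w+1$. So the layers of $y=(I-D)^{-1}x$ satisfy $y_0=x_0$ and $y_{w+1}=x_{w+1}+Dy_w$. We process $T$ inputs $x^1,\dots,x^T$ in a pipeline. At time $\nu=1,\dots,2T-1$, apply $D$ once to
$\sum_{w}y^{\nu-w}_w$,
where the sum is over $0\le w<T$ with $1\le\nu-w\le T$. The summands lie in different layers, so this gives each $Dy_w^{\nu-w}$ separately. These vectors determine the summands for time $\nu+1$. Thus $T$ inputs need fewer than $2T$ applications of $D$. We run enough pipelines in parallel for Step~1 to apply.

\emph{Step 3.}
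The $\Gamma_P^{(t)}$ commute and have square zero, so $(I\pm\Gamma_P)^{\otimes T}=\sum_j(\pm D)^j/j!$. On inputs from layer $w$, this is $(I-D)^{-1}=\sum_jD^j$ followed by scaling layer $w+j$ with $(\pm1)^j/j!$. For outputs in layer $w$, we instead scale the input layer $w-j$.
\end{proof}

We also need some Kronecker products on all layers. A \emph{shear} is a matrix that, after a simultaneous permutation of rows and columns, is a direct sum of blocks $(1)$ and $\left(\begin{smallmatrix}1&0\\ \pm1&1\end{smallmatrix}\right)$.

\begin{lem}\label{lem:shear}
A Kronecker product of at most $S$ shears has cost $\sqrt S\,\Lambda$.
\end{lem}

\begin{proof}
Up to permutations and diagonal factors, the product is a direct sum of matrices $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)^{\otimes k}$ with $k\le S$. We may assume $k\ge2$. Such a matrix computes $y(J)=\sum_{J'\subseteq J}x(J')$ for $J\subseteq\{1,\dots,k\}$, and it equals $(I+\Gamma_P)^{\otimes k}$ for $r=2$.

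Call a set small if its size is below $k/2-\sqrt{k\ln k}$, large if its size is above $k/2+\sqrt{k\ln k}$, and central otherwise. Proposition~\ref{prop:layer} handles each central input layer, and then the contribution of the remaining inputs to each central output layer. The total cost of these parts is $\sqrt S\,\Lambda$.

By Hoeffding's inequality, there are at most $2^{k+1}/k^2$ sets that are not central. The contributions from small to small sets and from large to large sets are computed by Yates's algorithm restricted to these sets, with $k$ additions per set. Large sets do not contribute to small ones. For small $J'$ and large $J$ we use, as in \cite{bhkk}, the identity
\[
 \mathbf 1[J'\subseteq J]=\sum_{H\subseteq J'\cap J^c}(-1)^{|H|}.
\]
Here $H$ and $J^c$ are small, so two more runs of Yates's algorithm on the small sets suffice. All these runs take $\mathcal O(2^k)$ operations.
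\end{proof}

\section{Complexity Analysis -- Proof of Theorem~\ref{thm:main}}\label{sec:complexity}

\subsection{Choice of Parameters}

Let $\lambda=\lceil\log m\rceil$ and let $n\ge2$ be the smallest power of two with $n\ge2\lambda/\Delta$. Put
\[
 r=2n,\qquad S=2n\lambda\le8\lambda^2/\Delta,\qquad K_0=S\log r,\qquad K=6K_0.
\]
If $m\le K_0$, then $m$ is bounded by an absolute constant and ordinary multiplication suffices. Otherwise let $s\ge1$ be minimal with $K_0(1+1/n)^s\ge m$, and put
\[
 T=2s,\qquad N'=\Big\lfloor K_0\Big(\frac n{n-1}\Big)^s\Big\rfloor .
\]
Since $(1+1/n)^n\ge2$, we have $s\le n\lambda$ and $T\le S$. By minimality of $s$,
\begin{equation}\label{eq:width}
 N'\le2m\Big(\frac{n^2}{n^2-1}\Big)^s\le2m\,e^{4\lambda/(3n)}\le2m\,2^\Delta\le\min\{4N,2m^2\}.
\end{equation}
We split $A$ into blocks of $N'$ columns, pad the last block with zeros, and add the results for the blocks. By \eqref{eq:width} the total width is at most $5N$. So from now on $A$ is an $m\times N'$ matrix.

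Until the end of the proof, we treat the entries of $A$ as constants. Let $\kappa$ be a number such that every $K\times K$ matrix has cost $\kappa$. Trivially $\kappa=2K$ is admissible.

\subsection{Splitting a Pointwise Product into Blocks}

Partition $R$ into sets $P_0,P_1$ of size $n$, and fix a point $z_*\in P_1$. Moving this point gives a second partition,
\[
 Q_0=P_0\cup\{z_*\},\qquad Q_1=P_1\setminus\{z_*\}.
\]
We use the first partition for inputs and the second for outputs.

Let $L:\C^{P_0}\to\C^{Q_0}$ extend a function by its interpolating polynomial of degree less than $n$. Let $\pi_*$ be the polynomial of degree $n$ that vanishes on $P_0$ and equals $1$ at $z_*$. It has no zero in $P_1$. Define $W:\C^{P_1}\to\C^{Q_1}$ by
\[
 (Wx)(z)=x(z)-x(z_*)\pi_*(z).
\]

Put $U=I+\Gamma_{P_0}$ and $V=I-\Gamma_{Q_0}$. For every polynomial $a$ of degree at most one,
\begin{equation}\label{eq:triangular}
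 V\diag(a)U=\begin{pmatrix}\diag(a)L&*\\0&W\diag(a)\end{pmatrix},
\end{equation}
with block rows $Q_0,Q_1$ and block columns $P_0,P_1$. To see this, let $x$ be supported on $P_0$. Then $Ux$ is a polynomial of degree less than $n$, so $a\cdot Ux$ has degree at most $n$. The map $V$ keeps its values on $Q_0$ and gives zero on $Q_1$. If $x$ is supported on $P_1$, then $Ux=x$, and the interpolant of $(ax)|_{Q_0}$ is $a(z_*)x(z_*)\pi_*$. This proves \eqref{eq:triangular}.

A \emph{multiplier} is a polynomial $a:R^T\to\C^{K\times K}$ of degree at most one in each variable. It acts pointwise on $\C^{R^T}\otimes\C^K$, and we denote this action by $\diag(a)$. Put
\[
 M(a)=\Pi^{Q_0}_s\,V^{\otimes T}\diag(a)\,U^{\otimes T}\,\Pi^{P_0}_s,
\]
where identity factors on $\C^K$ are omitted. Let $\Sigma$ be the set of $\sigma\in\{0,1\}^T$ with exactly $s$ ones.

\begin{lem}\label{lem:split}
The matrix $M(a)$ has cost $\Lambda+\kappa$. Apart from zero rows and columns, it is the direct sum over $\sigma\in\Sigma$ of maps
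\[
 M_\sigma(a):\C^{\prod_tP_{\sigma_t}}\otimes\C^K\to\C^{\prod_tQ_{\sigma_t}}\otimes\C^K,
\]
each of which is linear in $a$.
\end{lem}

\begin{proof}
The cost follows from Proposition~\ref{prop:layer}. By linearity, it suffices to prove the second claim when $a$ is a monomial times a constant matrix. Then \eqref{eq:triangular} shows that the input block $\sigma$ reaches the output block $\tau$ only if $\tau_t\le\sigma_t$ for all $t$. For $\sigma,\tau\in\Sigma$ this forces $\tau=\sigma$.
\end{proof}

\subsection{One Block Multiplies by an Arbitrary Matrix}

\begin{lem}\label{lem:block}
For each $\sigma\in\Sigma$ there is a multiplier $a_\sigma$, linear in $A$, such that one application of $M_\sigma(a_\sigma)$ yields the products of $A$ with $(n(n-1))^s$ vectors. The linear maps that encode the input and decode the output do not depend on $A$. When used at least $\exp(S\Lambda)$ times in parallel, they take $\mathcal O(Kn^T(\sqrt S\,\Lambda+\kappa))$ operations per use.
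\end{lem}

\begin{proof}
Reorder the coordinates so that the input and output grids are $P_0^s\times P_1^s$ and $Q_0^s\times Q_1^s$.

\emph{Labels.} Give each row $i$ of $A$ a label $\xi(i)\in Q_0^s$ and each column $j$ a label $\zeta(j)\in P_1^s$, and put
\[
 \varphi_i(z)=\prod_{t=1}^s(z_t-\xi_t(i)),\qquad \psi_j(z')=\prod_{t=1}^s(z_t'-\zeta_t(j)).
\]
Call $i$ active at $z\in Q_0^s$ if $\varphi_i(z)\ne0$, and $j$ active at $z'\in P_1^s$ if $\psi_j(z')\ne0$. For independent uniform labels, the expected numbers of active indices at a point are $m(\frac n{n+1})^s\le K_0$ and $N'(\frac{n-1}n)^s\le K_0$. By the Chernoff bound, each of these numbers reaches $K=6K_0$ with probability at most $2^{-K}$. There are at most $2r^s<2^K$ points. We can therefore fix labels such that at most $K$ indices are active at every point.

\emph{The multiplier.} Let $g_j=(1,j,\dots,j^{K-1})^\top$, so that any $K$ of these vectors are linearly independent. Put
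\[
 a_\sigma(z,z')=\sum_{i,j}A_{ij}\,\varphi_i(z)\psi_j(z')\,g_ig_j^\top .
\]
With $L_i=\diag(\varphi_i)L^{\otimes s}$ and $W_j=W^{\otimes s}\diag(\psi_j)$, equation \eqref{eq:triangular} gives
\begin{equation}\label{eq:block}
 M_\sigma(a_\sigma)=\sum_{i,j}A_{ij}\,L_i\otimes W_j\otimes g_ig_j^\top .
\end{equation}

\emph{Inverting $L_i$ and $W_j$.} Let $\tilde L_i$ be $L_i$ without the zero rows at which $i$ is inactive. Let $\tilde W_j$ be $W_j$ without the zero columns at which $j$ is inactive. We claim that these square matrices are invertible and that their inverses have cost $\sqrt S\,\Lambda$.

Up to invertible diagonal factors, they are Kronecker products of copies of $L$ with one row $\xi$ deleted, respectively of $W$ with one column $\zeta$ deleted. If the deleted index is $z_*$, the factor is the identity. Otherwise we invert the factors as follows.
\begin{itemize}
\item For $L$, replace the value at $z_*$ by the interpolated value at $\xi$. This is a linear combination of all $n$ given values with nonzero coefficients.
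\item For $W$, the solution of $Wx=y$ with $x(\zeta)=0$ is given by $x(z_*)=-y(\zeta)/\pi_*(\zeta)$ and $x(z)=y(z)+x(z_*)\pi_*(z)$ for $z\in Q_1\setminus\{\zeta\}$.
\end{itemize}
Up to diagonal and permutation matrices, the first map adds all other entries to one entry, and the second is the transpose of such a map. Adding all entries to one is a product of $\mathcal O(\log r)$ shears: sum in place along a binary tree, and then undo in reverse order the additions whose target was not the distinguished entry. Transposes of shears are shears. So the claim follows from $\mathcal O(\log r)$ applications of Lemma~\ref{lem:shear}.

\emph{Encoding.} Index the input vectors by $P_0^s\times Q_1^s$, a set of size $(n(n-1))^s$. Let $X_j\in\C^{P_0^s\times Q_1^s}$ collect their $j$-th coordinates. We need $Y_i=\sum_jA_{ij}X_j$ for all $i$.

Compute $\tilde X_j=(I\otimes\tilde W_j^{-1})X_j$. At every $(z,z')\in P_0^s\times P_1^s$, find $x(z,z')\in\C^K$ with
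\[
 g_j^\top x(z,z')=\tilde X_j(z,z')\quad\text{for all $j$ active at $z'$}.
\]
The vectors $g_j$ in this system are linearly independent, so it is solved by a fixed matrix of size at most $K\times K$. By construction, $(I\otimes W_j\otimes g_j^\top)x=X_j$ for every $j$.

\emph{Decoding.} By \eqref{eq:block},
\[
 M_\sigma(a_\sigma)x=\sum_i\big((L_i\otimes I)Y_i\big)\otimes g_i .
\]
At each point of $Q_0^s\times Q_1^s$ only the active indices $i$ contribute. So a fixed matrix of size at most $K\times K$ recovers their coefficients. This gives $(\tilde L_i\otimes I)Y_i$ for all $i$, and hence $Y_i$.

Every stage works on at most $Kn^T$ entries, which proves the operation count.
\end{proof}

\subsection{Using All Blocks Simultaneously}

In Lemma~\ref{lem:split} all blocks share one multiplier, whereas Lemma~\ref{lem:block} needs a different multiplier in each block. This can be repaired with a constant factor in the number of applications. Let $q$ be the power of two with $37s\le q<74s$.

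\begin{lem}\label{lem:sep}
There are $q^{4s+1}$ linear combinations $\hat a$ of the $a_\sigma$ such that one application of each $M(\hat a)$ suffices to apply every $M_\sigma(a_\sigma)$ to $sq^{4s}$ arbitrary inputs. The additional work is $\mathcal O(q^{4s+1}Kr^T\log q)$ operations.
\end{lem}

\begin{proof}
Choose words $c_\sigma\in\{0,1,2,3\}^{4s}$, $\sigma\in\Sigma$, at pairwise Hamming distance at least $s$. A Hamming ball of radius $s$ contains at most $2^{4s}4^s$ words, so a greedy choice gives at least $4^s\ge|\Sigma|$ words. For $\sigma\ne\tau$,
\begin{equation}\label{eq:gap}
 s\le\|c_\tau-c_\sigma\|_2^2\le36s.
\end{equation}
Let $\omega$ be a primitive $q$-th root of unity. For $(w,\nu)\in\Z_q^{4s}\times\Z_q$ put
\[
 \hat a_{w,\nu}=\sum_{\tau\in\Sigma}\omega^{\langle c_\tau,w\rangle+\nu\|c_\tau\|_2^2}\,a_\tau .
\]

Denote the inputs by $x_{\sigma,u,e}$, where $u\in\Z_q^{4s}$ and $0\le e<s$. In the application with index $(u-2\nu c_\sigma,\nu)$, we give block $\sigma$ the input $\sum_e\omega^{\nu e}x_{\sigma,u,e}$. As $\sigma,u,\nu$ vary, each block of each application is filled exactly once. By Lemma~\ref{lem:split}, the output of this block multiplied by $\omega^{\nu\|c_\sigma\|_2^2}$ is
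\[
 \sum_{\tau\in\Sigma}\ \sum_{e=0}^{s-1}\omega^{\nu(\|c_\tau-c_\sigma\|_2^2+e)}\,\omega^{\langle c_\tau,u\rangle}M_\sigma(a_\tau)x_{\sigma,u,e}.
\]
Consider this as a function of $\nu$. By \eqref{eq:gap}, the terms with $\tau\ne\sigma$ have frequencies in $\{s,\dots,q-1\}$. So the Fourier coefficient at $e<s$ is $\omega^{\langle c_\sigma,u\rangle}M_\sigma(a_\sigma)x_{\sigma,u,e}$. Forming the inputs and extracting these coefficients takes two fast Fourier transforms of length $q$ for each $\sigma$, $u$ and block entry.
\end{proof}

\subsection{The Total Number of Operations}

Call one use of Lemma~\ref{lem:sep}, together with the encoding and decoding from Lemma~\ref{lem:block}, a round. A round multiplies $A$ by
\[
 p_1=sq^{4s}\binom Ts(n(n-1))^s\le\exp(S\Lambda)
\]
vectors. Since $N'\ge\frac K{12}(\frac n{n-1})^s$, $\binom Ts\ge2^T/\sqrt{2T}$ and $r=2n$, the number of entries of these vectors satisfies
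\begin{equation}\label{eq:mass}
 p_1N'\ \ge\ \tfrac1{12}\,sq^{4s}\binom TsKn^T\ =\ \Omega\Big(\frac{q^{4s+1}Kr^T}{\sqrt T}\Big).
\end{equation}
We run at least $\exp(S\Lambda)$ rounds in parallel, so that all cost bounds apply. One round then takes
\[
 \mathcal O\Big(q^{4s+1}Kr^T(\Lambda+\kappa)+sq^{4s}\binom TsKn^T(\sqrt S\,\Lambda+\kappa)\Big)
\]
operations. We divide by \eqref{eq:mass} and pad the last round. For all $p\ge\exp(S\Lambda)$, the number of operations per input entry is thus
\begin{equation}\label{eq:total}
 \mathcal O\big(\sqrt S\,(\Lambda+\kappa)\big).
\end{equation}

We use \eqref{eq:total} twice. With $\kappa=2K$, it shows for every $m\ge2$ that any $m\times m$ matrix can be applied with $(2\log m)^{\mathcal O(1)}$ operations per entry, on batches of size at least $\exp((2\log m)^{\mathcal O(1)})$. Applied with $K$ in place of $m$, this statement shows that $\kappa=(\log K)^{\mathcal O(1)}\le\Lambda$ is admissible. Now \eqref{eq:total} becomes $\sqrt S\,\Lambda$.

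It remains to treat $A$ as an input. The only constants that depend on $A$ are those used to apply the $q^{4s+1}r^T$ matrices $\hat a(z)$ of size $K\times K$. The construction is linear in the given matrix at both levels, so each of these constants is a fixed linear form in the entries of $A$. There are at most $\exp(S\Lambda)$ distinct ones, regardless of $p$. By \eqref{eq:width}, $A$ has at most $2m^3\le\exp(S\Lambda)$ entries. So all these constants can be computed with $\exp(S\Lambda)$ operations, which is at most $p$ after enlarging the threshold.

Finally, $S=\mathcal O((\log m)^2/\Delta)$ and $\log S=\mathcal O(2+\log\log m)$. For $C$ large enough, the threshold is therefore at most $p_0(m)$, and the total number of operations is at most $pN\vartheta(m)\log m/\sqrt\Delta$. This proves Theorem~\ref{thm:main}. \qed

\section{Embeddings and Gram Matrices -- Proof of the Corollaries}\label{sec:cor}

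\begin{proof}[Proof of Corollary~\ref{cor:jl}]
For the stated $m$, the sign matrix scaled by $1/\sqrt m$ is a JLE by \cite{achlioptas}. The standard Gaussian matrix scaled by $\sqrt{\pi/2}/m$ is a JLE into $\ell_1$; see \cite[Section~5]{bk}. The three running times follow from Theorem~\ref{thm:main}, since $\Delta\ge1$, $\Delta\ge(\log m)^{\min\{\gamma,1\}}$ and $\Delta\ge\delta\log m$ in the respective cases. Under the last assumption, $\log m=\mathcal O((\log p)^{1/3})$. Hence $\log p_0(m)\le(\log p)^{2/3+o(1)}$, and $p_0(m)\le p$ for large $p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gram}]
By Theorem~\ref{thm:main}, the polynomial $\operatorname{tr}(Y^\top AX)$ in the entries of $A$, $X$ and $Y$ can be computed with $pN(\log N)^{1+o(1)}$ operations. By the theorem of Baur and Strassen \cite{bs}, all first partial derivatives of a polynomial can be computed with a constant times the number of operations needed for the polynomial itself. The derivatives with respect to $A$ are the entries of $YX^\top$. For the covariance matrix, first center the points, which takes $\mathcal O(pN)$ operations.
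\end{proof}

\section{Discussion}\label{sec:discussion}

On large data sets, the structure of a Johnson-Lindenstrauss matrix can save at most a factor $(\log m)^{1+o(1)}$ in the number of arithmetic operations. In this model the embedding may therefore be chosen for its geometric properties alone, and it may depend on the data.

The result is asymptotic. The factor $\vartheta(m)$ and the batch size are far too large for practical use. The algorithm also uses very large and very small constants, and we make no claim about numerical stability.

Two questions remain open here. First, for square matrices our bound exceeds $\mathcal O(N\log N)$ per vector by the factor $\vartheta(N)$. This factor comes mainly from the rank in Lemma~\ref{lem:pair}. Going substantially below $N\log N$ would require using more than the middle layer in Lemma~\ref{lem:split}.

Second, we do not know the smallest admissible batch size. Reading $A$ already forces $p\ge m/(\log m)^{1+o(1)}$. For square matrices, a batch size $N^s$ would imply $f(s)=s+1$, which is impossible if the bound of \cite{uznanski} is tight. This obstacle does not apply to $m\le N^{1-\delta}$, where it would be natural to reach the polynomial batch sizes of \cite{bk}.

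\end{document}
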